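# A Short Proof of the Eventual Convexity of Smoothed Gaussian RBF Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pulkkinen, Mäkelä and Karmitsa showed that a Gaussian radial basis function (RBF) model with negative integral becomes strictly convex on a prescribed ball containing its centers when it is smoothed by a sufficiently wide Gaussian. We prove this theorem in a few lines. In suitable variables, the normalized Hessian extends continuously to infinite smoothing width, and the theorem follows by evaluating it at one point. The argument uses no estimates and no formula for the smoothed model. It applies to every integrable function with negative integral, and it gives convexity on a ball whose radius is proportional to the smoothing width. For RBF models with negative integral, we also recover the authors' computable convexity test, with an explicit threshold, and the limit of the smoothed minimizer.

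**Keywords:** global optimization; radial basis function; Gaussian transform; continuation method; convexity

## 1 Introduction

Continuation methods for global optimization minimize a heavily smoothed objective and then follow the minimizer while the smoothing is removed [5, 6, 10]. Pulkkinen, Mäkelä and Karmitsa [7] developed such a method for the *Gaussian RBF model*

$$
m(x)=\sum_{i=1}^n w_i\exp\left(-\frac{\|x-p_i\|^2}{\gamma_i^2}\right),\qquad x\in\mathbb R^d, \tag{1}
$$

with centers $p_i\in\mathbb R^d$, shape parameters $\gamma_i>0$ and real weights $w_i$ of either sign. Their main theorem [7, Theorem 4.4 and Corollary 4.1] makes the starting point of the method unambiguous. It states that if $\sum_i w_i\gamma_i^d<0$, then the smoothed model has a positive definite Hessian on any given ball containing the centers, once the smoothing parameter $\sigma$ is large enough. Their proof computes the smoothed model and splits its Hessian into two matrix sums. It bounds these through three lemmata and Weyl's inequality, and then compares the bounds as $\sigma\to\infty$.

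The closest later work known to us is the thesis of Mobahi [4], which treats eventual convexity for general functions and identifies the limiting minimizer as a center of mass. As summarized in [11, Section 4.3], it assumes continuity and decay of order $\|x\|^{-d-3}$. For nonnegative compactly supported data, related results on the extrema of the smoothed function are due to Chavel and Karp [1] and to Loog, Duistermaat and Florack [3]. Hall, Minnotte and Zhang [2] use concavity of a kernel near its mode to obtain unimodality of univariate density estimates at large bandwidths.

The theorem can also be derived from the convergence of solutions of the heat equation to a Gaussian, taken at the level of second derivatives. The standard proofs of this convergence use either compactness and identification of the limit, or an error estimate followed by approximation of the data [9, Sections 3 and 4]. We borrow the scaling $x=\sigma y$ from that theory. Applying dominated convergence to the rescaled integral is standard there as well; a recent instance is [8, Lemma 2.4].

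Our contribution is to reduce the theorem to continuity at a single point. We treat $x/\sigma$ and $1/\sigma$ as independent variables. As $\sigma$ grows, every fixed ball collapses to the origin in these variables, and the normalized Hessian at the origin is a positive multiple of the identity. No error bound, decay condition, approximation of the data or uniform convergence theorem is then needed.

Section 2 fixes the notation. The main theorem is proved in Section 3.1 directly from the definition of the smoothing. Sections 3.2–3.4 supplement it with the convexity test and the starting point of [7], and Section 4 concludes. Two proofs needed only for these supplements are given in Appendix A.

## 2 The Gaussian Transform

Let $B(z;r)$ be the open Euclidean ball with center $z$ and radius $r>0$, and put $g(y)=\exp(-\|y\|^2)$. All integrals are over $\mathbb R^d$. The function $g$ has integral $\pi^{d/2}$, all its derivatives are bounded, and

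$$
\nabla^2 g(y)=-2g(y)\,(I-2yy^T). \tag{2}
$$

**Definition 2.1.** For $f\in L^1(\mathbb R^d)$ and $\sigma>0$, the *Gaussian transform* of $f$ is

$$
\langle f\rangle_\sigma(x)=\pi^{-d/2}\sigma^{-d}\int f(u)\,g\left(\frac{x-u}{\sigma}\right)du. \tag{3}
$$

For the model (1) we write $h(x,\sigma)=\langle m\rangle_\sigma(x)$ and $h(x,0)=m(x)$, and we set

$$
a_i=w_i\gamma_i^d,\qquad W=\sum_{i=1}^n a_i .
$$

Termwise integration gives

$$
\int m(u)\,du=\pi^{d/2}W,\qquad \int u\,m(u)\,du=\pi^{d/2}\sum_{i=1}^n a_ip_i. \tag{4}
$$

The following closed form is [7, Theorem 2.1]. It is not used in the proof of the main theorem.

**Lemma 2.1.** *Let $\sigma\ge0$ and $s_i=\sqrt{\sigma^2+\gamma_i^2}$. Then*

$$
h(x,\sigma)=\sum_{i=1}^n a_i\,s_i^{-d}\,g\left(\frac{x-p_i}{s_i}\right).
$$

*Proof.* See Appendix A. □

## 3 Choice of Initial Values

The method of [7] starts from a parameter $\sigma_0$ at which the smoothed model is strictly convex on a ball, together with a minimizer $x_0$ in that ball. We use the same sign condition as [7, Assumption 4.1].

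**Assumption 3.1.** *The model (1) satisfies $W<0$.*

### 3.1 Existence of $\sigma_0$

**Theorem 3.1.** *Let $f\in L^1(\mathbb R^d)$ satisfy $\int f<0$. Then there is $\delta>0$ such that $\nabla^2\langle f\rangle_\sigma(x)$ is positive definite whenever $\sigma>1/\delta$ and $\|x\|<\delta\sigma$.*

*Proof.* The derivatives of $g$ are bounded, so we may differentiate (3) twice under the integral sign. This gives

$$
\pi^{d/2}\sigma^{d+2}\,\nabla^2\langle f\rangle_\sigma(x)=H\left(\frac x\sigma,\frac1\sigma\right),
\qquad\text{where}\quad
H(y,\varepsilon)=\int f(u)\,\nabla^2g(y-\varepsilon u)\,du .
$$

The symmetric matrix $H(y,\varepsilon)$ is continuous on $\mathbb R^d\times\mathbb R$ by dominated convergence, since the integrand is bounded by a constant times $|f(u)|$. At the origin, $H(0,0)=-2\left(\int f\right)I$ is positive definite. Hence there is $\delta>0$ such that $H(y,\varepsilon)$ is positive definite for $\|y\|<\delta$ and $|\varepsilon|<\delta$. □

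The convexity theorem of [7] is a special case. The ball need not contain the centers.

**Corollary 3.1.** *Let Assumption 3.1 hold, and let $B(z;r)$ be any ball. Then there is $\sigma^*>0$ such that $\nabla_x^2h(x,\sigma)$ is positive definite for all $\sigma>\sigma^*$ and $x\in B(z;r)$. In particular, $h(\cdot,\sigma)$ is strictly convex on $B(z;r)$ for all $\sigma>\sigma^*$.*

*Proof.* By (4), Theorem 3.1 applies to $f=m$. Take $\sigma^*=\max\{1,\|z\|+r\}/\delta$. □

**Remark 3.1.** The same function $H$ determines the asymptotic radius of convexity. By (2),

$$
H(y,0)=2\left|\int f\right|\,g(y)\,(I-2yy^T).
$$

This matrix is positive definite for $\|y\|<1/\sqrt2$ and has a negative eigenvalue for $\|y\|>1/\sqrt2$. If $0<c<1/\sqrt2$, continuity of $H$ and compactness of $\{\|y\|\le c\}$ show that $\langle f\rangle_\sigma$ is strictly convex on $B(0;c\sigma)$ for all large $\sigma$. If $c>1/\sqrt2$, continuity at any $y$ with $1/\sqrt2<\|y\|<c$ shows that, for all large $\sigma$, it is not convex on that ball.

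### 3.2 An Explicit Choice of $\sigma_0$

In [7], convexity is certified by a computable quantity $\Lambda_1(\sigma)+\Lambda_2(\sigma)$. Theorem 4.3 there shows that twice this quantity bounds the eigenvalues of the Hessian from below, and Theorem 4.4 shows that it is eventually positive. Corollary 3.1 has made these two steps unnecessary for proving convexity. Since the test is useful in computation, we also prove both statements, the second with an explicit threshold.

Fix a ball $B(z;r)$ and put

$$
R_i=\|z-p_i\|+r,\qquad t_i=\frac{R_i^2}{s_i^2},\qquad \ell(t)=e^{-t}-2\max_{0\le\tau\le t}\tau e^{-\tau}.
$$

Define

$$
\Lambda(\sigma)=\sum_{a_i<0}|a_i|\,s_i^{-d-2}\,\ell(t_i)-\sum_{a_i>0}a_i\,s_i^{-d-2}. \tag{5}
$$

The maximum in $\ell(t)$ is attained at $\tau=\min\{t,1\}$. Consequently, $\Lambda$ is exactly the sum $\Lambda_1+\Lambda_2$ of [7], whose radii $\hat r_i=\min\{R_i,s_i\}$ satisfy $\hat r_i^2/s_i^2=\min\{t_i,1\}$.

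**Theorem 3.2.** *For all $\sigma\ge0$ and $x\in B(z;r)$,*

$$
\lambda_{\min}\left(\nabla_x^2h(x,\sigma)\right)\ge2\Lambda(\sigma). \tag{6}
$$

*Under Assumption 3.1, we have $\Lambda(\sigma)>0$ for all $\sigma>\bar\sigma$, where*

$$
\bar\sigma^2=\frac1{|W|}\sum_{a_i<0}|a_i|\left(3R_i^2+\frac{d+2}{2}\gamma_i^2\right). \tag{7}
$$

*Proof.* Let $v$ be a unit vector and let $y_i=(x-p_i)/s_i$. By Lemma 2.1 and (2),

$$
v^T\nabla_x^2h(x,\sigma)\,v=-2\sum_{i=1}^n a_i\,s_i^{-d-2}\,k_i,\qquad k_i=\left(1-2(v^Ty_i)^2\right)e^{-\|y_i\|^2}.
$$

Since $(v^Ty_i)^2\le\|y_i\|^2\le t_i$, we have $\ell(t_i)\le k_i\le1$. Using the lower bound when $a_i<0$ and the upper bound when $a_i>0$ proves (6).

For $\sigma>0$, put $q_i=(\sigma/s_i)^{d+2}=(1+\gamma_i^2/\sigma^2)^{-(d+2)/2}$. Bernoulli's inequality gives

$$
1-\frac{(d+2)\gamma_i^2}{2\sigma^2}\le q_i\le1 .
$$

Moreover, $\ell(t)\ge1-3t$ for $t\ge0$, and $t_i\le R_i^2/\sigma^2$. Thus

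$$
q_i\,\ell(t_i)\ge q_i-3t_i\ge1-\frac1{\sigma^2}\left(3R_i^2+\frac{d+2}2\gamma_i^2\right).
$$

Multiply (5) by $\sigma^{d+2}$. Apply the last inequality in the first sum and $q_i\le1$ in the second. Since $W<0$, the result is

$$
\sigma^{d+2}\Lambda(\sigma)\ge|W|\left(1-\frac{\bar\sigma^2}{\sigma^2}\right),
$$

which is positive for $\sigma>\bar\sigma$. □

### 3.3 Choice of $x_0$

Theorem 3.1 also controls the stationary points. The limit in the next theorem is the one found in [7, Theorem 4.5]; compare also [1, 4].

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $\delta$ be given by Theorem 3.1 for $f=m$. For all sufficiently large $\sigma$, the function $h(\cdot,\sigma)$ has exactly one stationary point $x_\sigma$ in $B(0;\delta\sigma)$. This point is its unique global minimizer on $\mathbb R^d$, and*

$$
\lim_{\sigma\to\infty}x_\sigma=x^*:=\frac1W\sum_{i=1}^n a_ip_i. \tag{8}
$$

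*Proof.* See Appendix A. □

**Remark 3.2.** In [7, Theorem 4.5], the set of all stationary points is said to converge to $\{x^*\}$. Theorem 3.3 proves this in the Painlevé–Kuratowski sense: one stationary point tends to $x^*$, and any others leave every bounded set. The case $W>0$ follows by replacing $m$ with $-m$.

Convergence in the Hausdorff distance can fail, as a variant of [9, Exercise 18] shows. Take $d=1$ and $m(x)=-2e^{-x^2}+e^{-(x-1)^2}$, so that $W=-1$. By Lemma 2.1, $h(x,\sigma)>0$ exactly when $2x>1+(1+\sigma^2)\log2$. Since $h(\cdot,\sigma)$ vanishes at infinity, it has a maximizer in this half-line, and this stationary point tends to infinity with $\sigma$.

### 3.4 Summary of the Initialization

Under Assumption 3.1, compute $x^*$ from (8) and choose a ball $B(x^*;r)$. Every $\sigma_0>\bar\sigma$ passes the convexity test on this ball, so (7) replaces the first search loop in [7, Algorithm 1]. By Theorem 3.3, the ball contains the global minimizer $x_0$ of $h(\cdot,\sigma_0)$ once $\sigma_0$ is large enough. This last property may require increasing $\sigma_0$ further.

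## 4 Conclusions and Future Research

The convexity theorem of [7] follows from the continuity of one matrix-valued integral at one point. The only properties of the model that enter are its integrability and the sign of its integral.

These results concern the start of the continuation. They do not imply that the path of minimizers reaches a global minimizer of the unsmoothed model, and conditions ensuring this require a separate study. The case $W=0$, in which $H(0,0)$ vanishes, is also outside our convexity theorem.

## A Proofs of Lemma 2.1 and Theorem 3.3

*Proof of Lemma 2.1.* For $\sigma=0$ the formula is (1). For $\sigma>0$, put $c_i=(\sigma^2p_i+\gamma_i^2x)/s_i^2$ and complete the square:

$$
\frac{\|u-p_i\|^2}{\gamma_i^2}+\frac{\|u-x\|^2}{\sigma^2}=\frac{\|x-p_i\|^2}{s_i^2}+\frac{s_i^2}{\gamma_i^2\sigma^2}\|u-c_i\|^2 .
$$

The $i$th term of $m$ therefore contributes $w_i\,\pi^{d/2}(\gamma_i\sigma/s_i)^d\,g((x-p_i)/s_i)$ to the integral in (3). Multiply by $\pi^{-d/2}\sigma^{-d}$ and sum over $i$. □

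*Proof of Theorem 3.3.* Since $g$ is Lipschitz and $\int\|u\|\,|m(u)|\,du<\infty$, equations (3) and (4) give

$$
\sigma^dh(\sigma y,\sigma)=\pi^{-d/2}\int m(u)\,g(y-u/\sigma)\,du=Wg(y)+O(1/\sigma),
$$

uniformly in $y\in\mathbb R^d$.

Fix $0<\eta\le\delta$. For $\|y\|\ge\eta$ we have $Wg(y)\ge We^{-\eta^2}>Wg(0)$. Hence, for all large $\sigma$,

$$
h(x,\sigma)>h(0,\sigma)\qquad\text{whenever }\|x\|\ge\eta\sigma .
$$

Thus $h(\cdot,\sigma)$ attains its global minimum, and every global minimizer lies in $B(0;\eta\sigma)$. By Theorem 3.1, the function is strictly convex on $B(0;\delta\sigma)$ for large $\sigma$. The global minimizer $x_\sigma$ is therefore unique, and it is the only stationary point in $B(0;\delta\sigma)$. Since $\eta$ was arbitrary, $x_\sigma/\sigma\to0$.

Finally, $\nabla g(y)=-2y\,g(y)$, so the equation $\nabla_xh(x_\sigma,\sigma)=0$ reads

$$
x_\sigma\int m(u)\,g\left(\frac{x_\sigma-u}{\sigma}\right)du=\int u\,m(u)\,g\left(\frac{x_\sigma-u}{\sigma}\right)du .
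$$

The factor involving $g$ is bounded by $1$ and tends to $1$ for each $u$. By dominated convergence and (4), the two integrals tend to $\pi^{d/2}W\neq0$ and $\pi^{d/2}\sum_i a_ip_i$, respectively. This proves (8). □
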